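# The Price of Hindsight: one e-posterior for all post-hoc decision problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-values keep frequentist risk under control when the loss function is chosen after the data have been seen. We determine what this freedom costs. We ask for a single e-posterior, computed from $m$ observations, with which every classical decision rule for $n$ observations can be matched post-hoc, for every loss function, up to a factor in risk. In the $d$-dimensional normal location family the smallest possible factor is exactly $(1-\sqrt{n/m})^{-d}$, and a tempered likelihood attains it. The same constant is the large-sample limit in smooth $d$-parameter models. We also prove a bound that needs neither large samples nor regularity conditions: in every $d$-dimensional exponential family, $O(d^2/\epsilon^2)$ replications of a study suffice for the factor $1+\epsilon$. This order cannot be improved. The results rest on a post-hoc counterpart of the Blackwell–Le Cam randomization criterion.

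---

A study is published. Years later someone reads the data and, in light of them, formulates a decision problem that the investigators never considered. How much worse off is this reader than someone who stated the same problem beforehand and used the best classical procedure for it?

Grünwald [9] showed that the reader can act *safely*. In his generalized Neyman–Pearson (GNP) theory, the rules whose risk stays bounded under post-hoc losses are those compatible with a collection of e-variables, or equivalently with its reciprocal, an e-posterior. But his admissibility theorem lets in essentially every sharp e-variable. It does not say which e-posterior to publish, nor whether any single one serves all future readers well. In [8] he asks that e-posterior risk bounds exceed the classical ones by only a small factor, and verifies this for particular losses.

**From Safety to Price.** We impose this requirement for all losses at once, and call the smallest achievable factor the *price*. Three facts emerge.

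- Without additional data the price is infinite, already for a normal mean.
- With $k>1$ times as much data it is $(1-1/\sqrt k)^{-d}$. This holds exactly for a normal mean (Theorem 1) and in the limit for smooth models (Theorem 2). For one parameter of interest, four times the data and twice the risk make every classical procedure available post-hoc.
- In every $d$-dimensional exponential family, at every sample size, the price is at most $1+cd/\sqrt k$ once $k\ge cd^2$, where $c$ is an absolute constant (Theorem 3).

**Technical Contribution and Contents.** Section 1 presents the idea in an example. Section 2 shows that post-hoc decision making is equivalent to finding, from the data, a distribution that lies below a small multiple of the true one. It then states the three theorems. Section 3 reviews earlier work and Section 4 concludes. The longer proofs are in the Supporting Information Appendix (SI).

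**An Important Caveat.** As in Blackwell's theory, we allow randomized actions. The coin is tossed after the loss has been announced, as in [5]. If the loss is convex in the action, the mean action may be played instead.

## 1 Post-Hoc versus Pre-Specified Decisions

Let $b$ index decision problems, with losses $L_b$ and rules $\delta_b$. Classical theory controls
$$\sup_b \mathbf E_\theta[L_b(\theta,\delta_b)].$$
If $b$ may depend on the data in an unknown way, we must control
$$\mathbf E_\theta\big[\sup_b L_b(\theta,\delta_b)\big].$$
Holding out part of the data does not help, since whoever chooses $b$ may have seen all of it. The following example shows what does.

**Example 1 [Four Times the Data, Twice the Risk].** Let the $\delta_b$ be arbitrary classical rules based on the mean of $n$ observations from $N(\theta,1)$. We have $4n$ observations, with mean $\bar y$. When $b$ is announced, we draw an artificial mean from $N(\bar y,1/(2n))$ and feed it to $\delta_b$.

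The density of the artificial mean is everywhere at most
$$W_\theta(y)=\sqrt2\,e^{n(\bar y-\theta)^2}$$
times that of $N(\theta,1/n)$. So, given the data, our expected loss is at most $W_\theta(y)$ times the classical risk of $\delta_b$. The factor $W_\theta$ does not involve $b$, and $\mathbf E_\theta[W_\theta]=2$.

In testing, for instance, we may respond to a post-hoc level $\alpha$ by running the classical level-$\alpha/2$ test on the artificial mean. This is Type-I risk safe in the sense of [9]. At each $\alpha$ and each alternative, its Type-II error probability is at most twice that of the classical test.

The reduced variance is essential. For the ordinary parametric bootstrap $N(\bar y,1/n)$, the density ratio is unbounded.

## 2 Mathematical Formalization and Results

### 2.1 The Price and Universal E-Posteriors

We compare two experiments with the same parameter set $\Theta$. The benchmark data are $X\sim P_\theta$, with values in $\mathcal X$. The actual data are $Y\sim Q_\theta$, with values in $\mathcal Y$.

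A *GNP decision problem* is a collection of action spaces $\mathcal A_b$ and losses $L_b:\Theta\times\mathcal A_b\to[0,\infty)$, $b\in\mathcal B$, measurable in the action. The loss of a randomized action is its expected loss.

Rules $\delta_b$ based on $X$ are *safe in advance* if $\mathbf E_\theta[L_b(\theta,\delta_b(X))]\le1$ for all $b$ and $\theta$. Rules $\delta^*_b$ based on $Y$ have *post-hoc risk at most $C$* if there are measurable $W_\theta:\mathcal Y\to[0,\infty]$ such that, for all $\theta$ and $y$,
$$\sup_{b}L_b(\theta,\delta^*_b(y))\le W_\theta(y),\qquad \mathbf E_\theta[W_\theta(Y)]\le C. \tag{1}$$
Then $S_\theta=W_\theta/C$ is an *e-variable*, meaning that it is nonnegative with $\mathbf E_\theta[S_\theta]\le1$. Its reciprocal $\bar P(\theta\mid y)=1/S_\theta(y)$ is an *e-posterior*. For $C=1$, (1) is the Type-I risk safety of [9].

**Definition 1.** The *price* $\Pi$ is the infimum of the $C$ with the following property: every GNP decision problem that has rules on $X$ which are safe in advance also has rules on $Y$ with post-hoc risk at most $C$. If $X$ and $Y$ consist of $n$ and $m$ i.i.d. observations, we write $\Pi(n,m)$.

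Power requirements are part of this definition. A test with level $\alpha$ and Type-II error probabilities $\beta(\theta)$ is safe in advance for the loss that charges $1/\alpha$ for a false rejection and $1/\beta(\theta)$ for a false acceptance.

**Proposition 1 (Post-hoc randomization criterion).** *For functions $W_\theta:\mathcal Y\to[0,\infty]$, the following are equivalent. In each statement, $y$ is arbitrary and only those $\theta$ with $W_\theta(y)<\infty$ appear in the conclusion.*

*(a) For every loss $L$ and rule $\delta$ with $\sup_\theta\mathbf E_\theta[L(\theta,\delta(X))]\le1$, there is a randomized action $a$ with $L(\theta,a)\le W_\theta(y)$ for all $\theta$.*

*(b) For every measurable partition $E_1,\dots,E_r$ of $\mathcal X$ and all $\theta_1,\dots,\theta_r$, we have $\sum_iW_{\theta_i}(y)P_{\theta_i}(E_i)\ge1$.*

*(c) There is a probability measure $K_y$ on $\mathcal X$ with $K_y\le W_\theta(y)P_\theta$ for all $\theta$.*

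*Call such a $W$ universal. Then $\Pi=\inf_W\sup_\theta\mathbf E_\theta[W_\theta]$, the infimum being over all measurable universal $W$.*

**Proof.** (a)⇒(b). After merging cells we may assume the $\theta_i$ distinct. Take actions $1,\dots,r$. Put $L(\theta_i,i)=1/(P_{\theta_i}(E_i)+\epsilon)$ and let all other losses be zero. The rule that plays $i$ on $E_i$ has risk at most $1$. The action provided by (a) plays $i$ with probability at most $W_{\theta_i}(y)(P_{\theta_i}(E_i)+\epsilon)$. Sum over $i$ and let $\epsilon\downarrow0$.

(b)⇒(c). If all $W_\theta(y)$ are infinite there is nothing to prove. Otherwise, for each finite nonempty set $F$ of parameters with $W_\theta(y)<\infty$, let $\nu_F$ have as density the pointwise minimum of the densities of $W_\theta(y)P_\theta$, $\theta\in F$. By (b), $\nu_F(\mathcal X)\ge1$. The $\nu_F$ form a decreasing net. Their setwise limit $\nu$ is finitely additive and dominated by a finite measure, so it is a measure. Take $K_y=\nu/\nu(\mathcal X)$.

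(c)⇒(a). Let $\delta^*(y)$ draw $X^*\sim K_y$ and play $\delta(X^*)$. For every nonnegative loss $L$,
$$L(\theta,\delta^*(y))\le W_\theta(y)\,\mathbf E_\theta[L(\theta,\delta(X))]. \tag{2}$$

Inequality (2) also gives "$\le$" in the formula for $\Pi$. For "$\ge$", collect all the losses used in the first step into one GNP decision problem. Any $W$ satisfying (1) for that problem satisfies (b). □

Definition 1 allows the e-posterior to depend on the decision problem. Proposition 1 shows that in the worst case this brings no gain. Moreover, $\delta^*$ depends only on $\delta$, so (2) holds simultaneously for all criteria by which $\delta$ might be judged, such as non-coverage and length of an interval.

### 2.2 The Exact Price

Put $\kappa_d(k)=(1-k^{-1/2})^{-d}$ for $k>1$, and $\kappa_d(k)=\infty$ for $0<k\le1$.

**Theorem 1.** *For i.i.d. observations from $N(\theta,I_d)$, $\theta\in\mathbb R^d$, and all $n,m\ge1$,*
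$$\Pi(n,m)=\kappa_d(m/n).$$
*For $m>n$ the price is attained by the e-posterior*
$$\bar P(\theta\mid y)=\Big(1-\sqrt{n/m}\Big)^{-d/2}\left(\frac{p_\theta(y)}{p_{\bar y}(y)}\right)^{\sqrt{n/m}}. \tag{3}$$

**Proof.** Let $v=1-\sqrt{n/m}>0$. Under $K_y$, let the mean $\bar x$ of the $n$ observations be $N(\bar y,vI_d/n)$, and let the residuals be independent of it, with their usual law. Then
$$\frac{dK_y}{dP_\theta}=v^{-d/2}\exp\Big(\frac n2|\bar x-\theta|^2-\frac n{2v}|\bar x-\bar y|^2\Big)\le v^{-d/2}\exp\Big(\frac{\sqrt{nm}}2|\bar y-\theta|^2\Big)=:W_\theta(y).$$
We have $\mathbf E_\theta[W_\theta]=v^{-d}$, and $v^{-d}/W_\theta$ equals (3). The lower bound is Lemma 1 in SI A. □

In the language of [8], the theorem says the following. Let $R_n(L)$ be the classical minimax risk for loss $L$ with $n$ observations. Then (3) satisfies
$$\inf_a\sup_\theta\bar P(\theta\mid y)L(\theta,a)\le\kappa_d(m/n)\,R_n(L)\qquad\text{for every }L\text{ and every }y,$$
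and no e-posterior satisfies this with a smaller constant.

The constant is not special to the normal family. Call a model $\{p_\theta:\theta\in\Omega\}$, with $\Omega\subset\mathbb R^d$ open and convex, *smooth* if the following hold.

1. The densities are positive and define distinct distributions.
2. The map $\theta\mapsto\ell_\theta(x)=\log p_\theta(x)$ is $r=\max(3,d+1)$ times continuously differentiable. Its partial derivatives of orders $1,\dots,r$ are bounded on $\Omega$ by a function $M(x)$ with $\sup_\theta\mathbf E_\theta[e^{aM}]<\infty$ for some $a>0$.
3. The Fisher information $I_\theta$ is nonsingular.

On suitable bounded $\Omega$, this covers regular minimal exponential families, logistic regression with bounded nondegenerate random covariates, and the Cauchy location family.

**Theorem 2.** *Consider a smooth model and a compact $\Theta\subset\Omega$ with nonempty interior. Let $n\to\infty$ and $m/n\to k\in(0,\infty)$.*

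1. *For the parameter set $\Theta$, we have $\Pi(n,m)\to\kappa_d(k)$.*
2. *Let $k>1$. Suppose the losses depend on $\theta$ only through its first $d_0$ coordinates, and the benchmark rules are safe in advance on all of $\Omega$. Then post-hoc risk $\kappa_{d_0}(k)+o(1)$ is attainable on $\Theta$, by means of a $K_y$ that does not depend on the decision problem.*

Part 2 says that nuisance parameters need not be paid for. Example 1 thus extends, in the limit, to a single treatment effect in any smooth model.

### 2.3 All Exponential Families, at All Sample Sizes

Theorem 2 says nothing about small samples, sparse tables or parameters near the boundary. Our last result covers these as well.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $X$ have density $p_\theta(x)\propto\exp(\theta\cdot t(x))$ with respect to an arbitrary measure. Here $t$ is any measurable map into $\mathbb R^d$, and $\Theta$ is any set of parameters for which the density can be normalized. Let $Y$ consist of $k\ge cd^2$ independent copies of $X$. Then*
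$$\Pi\le1+\frac{cd}{\sqrt k}.$$

Here $X$ may be an entire study. Examples are an i.i.d. sample of any size, a contingency table, and a logistic or Poisson regression with an arbitrary fixed design. Any $d+1$ mutually absolutely continuous distributions also form such a family.

Since $\kappa_d(k)\ge1+d/\sqrt k$, Theorem 1 shows that the bound is optimal up to the value of $c$. For $0<\epsilon\le1$, the worst-case number of replications needed for price $1+\epsilon$ is therefore of exact order $d^2/\epsilon^2$.

The construction resembles Example 1. We fit the model robustly and then down-weight outcomes that have high leverage relative to the observed sample. The difficulty is that density ratios may be arbitrarily large. A high-probability guarantee is therefore not enough: we must bound an expectation over all samples, however atypical.

## 3 State of the Art

The framework is due to Grünwald [9, 8]. In [8] he compares e-posterior bounds with classical ones for weighted squared error in one-dimensional families and for simple-versus-simple tests. Chugg, Lardy, Ramdas and Grünwald [5] classify admissible post-hoc tests. Andrews and Chen [1] show that e-posterior decisions form an essentially complete class among decisions with e-certificates. Koning [12, 13] extends the e-posterior, derives the validity criterion from axioms, and reduces optimal decisions for a given utility to optimal e-variables. Large-sample post-hoc confidence sets are developed in [4]. To our knowledge, no earlier work bounds the price over all losses, from above or below.

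Proposition 1 is modelled on the criteria of Blackwell [3] and Le Cam [14]. There it suffices that $K_Y$, *averaged over $Y$*, equals or approximates $P_\theta$. Post-hoc, each individual $K_y$ must be dominated by a multiple of $P_\theta$. When $Y$ carries no information, $\log\Pi$ reduces to the maximal cost leakage of Issa, Wagner and Kamath [11]. Related domination conditions occur in adaptive data analysis [7], where the analyst sees only an algorithm's output. The e-variable behind (3) is a normal mixture of the kind used by Robbins [16]. What is new is its optimality.

The proof of Theorem 3 borrows several tools:

- bounded transforms of likelihood ratios from $\rho$-estimation [2], with the particular transform of [17];
- offset symmetrization from [15];
- leverage reweighting and an exchangeability argument from [6].

Using monotonicity to remove logarithmic factors is an idea familiar from [10].

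## 4 Discussion, Future Work, Conclusion

**Where does $d^2$ come from?** The lower bound uses problems with very many actions, and this is necessary. In the normal model, suppose every $\mathcal A_b$ has at most $r\ge2$ elements, and put $q=1+\log r$. Let $\pi_\theta(a)$ be the probability that $\delta_b$ plays $a$ under $P_\theta$. Play $a$ with probability proportional to $\pi_{\bar y}(a)^{q/(q-1)}$.

By Hölder's inequality, this weight is at most $\pi_\theta(a)e^{qn|\bar y-\theta|^2/2}$. The weights sum to at least $r^{-1/(q-1)}=1/e$. So for $k=m/n\ge2qd$, the post-hoc risk is at most $e(1-q/k)^{-d/2}\le e\sqrt2<4$. Thus $O(d\log r)$ replications suffice for problems with $r$ actions.

**The Road Ahead.** We have not optimized the constant in Theorem 3, and we do not claim that its $K_y$ is efficiently computable. It remains open whether Theorem 2(2) has a finite-sample analogue, and how the price changes under optional stopping.

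**Conclusion: A Parametric Phenomenon.** In the parametric models above, a constant factor in data and in risk removes the need to specify the decision problem in advance. This fails in nonparametric models. The price of a model is at least that of any submodel. So by Theorem 2, if a model contains smooth submodels of every dimension, then $\Pi(n,kn)\to\infty$ for every fixed $k$.

# Supporting Information Appendix

## A Supporting Information for Section 2.2: the Lower Bound

**Lemma 1.** *Let $0<k<\infty$. Consider a sequence of pairs of experiments, indexed by $n$, in which each $h\in\mathbb R^d$ labels a parameter value for all large $n$. Suppose there are statistics $\Delta(X)$ and $Z(Y)$ such that, for all $h$ and $z$, we have $\Delta\Rightarrow N(h,I_d)$ under $P_h$, $Z\Rightarrow N(h,I_d/k)$ under $Q_h$, and*
$$\log\frac{dQ_h}{dQ_z}=\frac k2\big(|Z-z|^2-|Z-h|^2\big)+o_{Q_z}(1).$$
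*Then $\liminf_n\Pi\ge\kappa_d(k)$.*

**Proof.** Suppose that along a subsequence there are universal $W$ with $\mathbf E_h[W_h]\le C<\infty$ for all $h$. Fix $\lambda>0$ with $(1+\lambda)^2\ge k$. For large $T$ put $\tau=T^{-2}$, $\mathbb L=\tau\mathbb Z^d$ and $\square=[-\tau/2,\tau/2)^d$. Below, $h,z\in\mathbb L$. The $o(\cdot)$ terms are positive, refer to $T\to\infty$, and are uniform in $h$ and $z$.

Fix $z$. The cubes $z+\lambda(z-h)+\lambda\square$ with $|h-z|\le T$ are disjoint and cover the ball of radius $\lambda T/2$ around $z$. Partition $\mathcal X$ according to the cube that contains $\Delta$. Assign each cube to its $h$, and assign the remainder to $z$.

The $P_h$-probability of the cell assigned to $h$ tends to the standard normal measure of $(1+\lambda)(z-h)+\lambda\square$. The limiting $P_z$-probability of the remainder is $o(\tau^d)$. Since $\tau T\to0$ and $(1+\lambda)^2\ge k$, Proposition 1(b) gives, for large $n$ and all $y$,
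$$1\le(1+o(1))\frac{(\lambda\tau)^d}{(2\pi)^{d/2}}\sum_{|h-z|\le T}e^{-k|z-h|^2/2}\,W_h(y)+o(\tau^d)\,W_z(y). \tag{4}$$

Let $E_z$ be the event that $Z\in z+\square$ and that $dQ_h/dQ_z\ge(1-o(1))e^{-k|z-h|^2/2}$ for all $|h-z|\le T$. For a suitable $o(1)$ term and large $n$, the assumptions give
$$Q_z(E_z)\ge(1-o(1))\,\tau^d(k/2\pi)^{d/2}.$$
Integrating (4) over $E_z$ with respect to $Q_z$ therefore yields
$$(1-o(1))\,k^{d/2}\le\lambda^d\sum_{|h-z|\le T}\mathbf E_h[W_h\mathbf 1_{E_z}]+o(1)\,C.$$

Sum this over the $N_R$ points $z\in\mathbb L$ with $|z|\le R$. Only finitely many parameters are involved, so one large $n$ serves for all of them. The events $E_z$ are disjoint, and so
$$(1-o(1))\,k^{d/2}N_R\le\lambda^dCN_{R+T}+o(1)\,CN_R.$$
Letting $R\to\infty$ and then $T\to\infty$ gives $C\ge(\sqrt k/\lambda)^d$. If $k>1$, take $\lambda=\sqrt k-1$. Otherwise let $\lambda\downarrow0$. □

For Theorem 1, apply the lemma to a constant sequence, with $h=\sqrt n\,\theta$, $\Delta=\sqrt n\,\bar X$ and $Z=\sqrt n\,\bar Y$.

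For Theorem 2, take an interior point $\theta_0$ of $\Theta$, let $h$ label $\theta_0+(nI_{\theta_0})^{-1/2}h$, and put
$$\Delta=\frac1{\sqrt n}I_{\theta_0}^{-1/2}\sum_{i\le n}\nabla\ell_{\theta_0}(X_i),\qquad Z=\frac{\sqrt n}mI_{\theta_0}^{-1/2}\sum_{i\le m}\nabla\ell_{\theta_0}(Y_i).$$
The assumptions of the lemma then follow from local asymptotic normality and Le Cam's third lemma.

## B Supporting Information for Section 2.2: the Upper Bounds in Theorem 2

Let $k>1$. We treat both parts together, with $d_0=d$ in Part 1. Fix a compact convex $\Theta^+\subset\Omega$ that contains $\Theta$ in its interior. Constants $c,C>0$ may change from line to line, but never depend on $n$ or $\theta$.

**Preliminaries.** For a sample $x$ of size $N$, write $p_\theta(x)$ for its joint density, and put
$$\hat\Gamma_x(\eta)=\frac1N\sum_i\big(\nabla\ell_\eta(x_i),\nabla^2\ell_\eta(x_i)\big),\qquad\Gamma_\theta=\mathbf E_\theta[\hat\Gamma_X].$$
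Let $\|\cdot\|$ be the supremum over $\eta\in\Theta^+$ of the Euclidean and operator norms of the two components. Write $\mathrm{KL}(\vartheta,\theta)=\mathbf E_\vartheta[\ell_\vartheta-\ell_\theta]$. Smoothness has the following standard consequences, uniformly on $\Theta^+$.

(i) The map $\theta\mapsto\Gamma_\theta$ is continuous, and $\mathrm{KL}(\vartheta,\theta)=\frac12|I_\vartheta^{1/2}(\vartheta-\theta)|^2+O(|\vartheta-\theta|^3)$. By compactness and identifiability, $\mathrm{KL}(\vartheta,\theta)\ge c_0|\vartheta-\theta|^2$ for some $c_0>0$.

(ii) For each $\delta>0$, $P_\theta(\|\hat\Gamma_X-\Gamma_\theta\|>\delta)\le Ce^{-cN}$. This follows from Bernstein's inequality on a finite net of $\eta$'s, together with the derivative bound $M$ between net points.

(iii) Under $P_\vartheta$, the score $\Delta_\vartheta(x)=(NI_\vartheta)^{-1/2}\sum_i\nabla\ell_\vartheta(x_i)$ converges to $N(0,I_d)$.

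(iv) If $\|\hat\Gamma_x-\Gamma_\vartheta\|\le\epsilon$, Taylor's formula gives
$$\Big|\log\frac{p_\vartheta(x)}{p_\theta(x)}-N\,\mathrm{KL}(\vartheta,\theta)-(\vartheta-\theta)\cdot\sum_i\nabla\ell_\vartheta(x_i)\Big|\le\frac{\epsilon N}2|\vartheta-\theta|^2.$$

Fix a small $\epsilon>0$, and let $\hat\theta$ be a measurable maximizer of $p_\theta(y)$ over $\Theta^+$. Call $y$ *good* if its score vanishes at $\hat\theta$ and $\|\hat\Gamma_y-\Gamma_{\hat\theta}\|\le\epsilon$. For sufficiently small $\delta$,
$$\|\hat\Gamma_y-\Gamma_\theta\|\le3\delta\text{ for some }\theta\in\Theta\quad\Longrightarrow\quad y\text{ is good}. \tag{5}$$
Indeed, the hypothesis gives
$$0\le\frac1m\log\frac{p_{\hat\theta}(y)}{p_\theta(y)}\le-c_0|\hat\theta-\theta|^2+3\delta|\hat\theta-\theta|.$$
Hence $|\hat\theta-\theta|\le3\delta/c_0$. So $\hat\theta$ is interior to $\Theta^+$, and (5) follows from the continuity of $\Gamma$. By (ii), $Y$ is good with probability tending to one.

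**Good Samples.** Put $\beta=1/(\sqrt k-1)$ and fix a large $\rho$. Let $G$ be the orthogonal projection onto the orthogonal complement of $I_{\hat\theta}^{1/2}(\{0\}\times\mathbb R^{d-d_0})$. It has rank $d_0$. Let $K_y$ have density
$$z_n^{-1}\,p_{\hat\theta}(x)\,e^{-\beta|G\Delta_{\hat\theta}(x)|^2/2}\;\mathbf 1\big\{|\Delta_{\hat\theta}(x)|\le\rho,\ \|\hat\Gamma_x-\Gamma_{\hat\theta}\|\le\epsilon\big\}.$$
By (ii) and (iii), the normalizer $z_n$ converges, uniformly in $\hat\theta$, to a number $z(\rho)>0$. Moreover, $z(\rho)\to(1+\beta)^{-d_0/2}$ as $\rho\to\infty$.

For $\theta\in\Theta^+$ let $u=(nI_{\hat\theta})^{1/2}(\hat\theta-\theta)$. By (iv), $K_y\le W_\theta P_\theta$, where
$$W_\theta=z_n^{-1}\exp\Big(n\,\mathrm{KL}(\hat\theta,\theta)+\frac{\epsilon n}2|\hat\theta-\theta|^2+\sup_{|w|\le\rho}\big\{u\cdot w-\tfrac\beta2|Gw|^2\big\}\Big).$$

*Uniform integrability.* The supremum is at most $\rho|u|\le C+\epsilon n|\hat\theta-\theta|^2/2$. Put $R=p_{\hat\theta}(y)/p_\theta(y)$. By (i) and (iv),
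$$W_\theta\le Ce^{n(1+\epsilon/c_0)\mathrm{KL}(\hat\theta,\theta)},\qquad R\ge e^{m(1-\epsilon/c_0)\mathrm{KL}(\hat\theta,\theta)}.$$
Since $k>1$, for small $\epsilon$ there are $q>1>\gamma>0$ with $W_\theta^q\le CR^\gamma$ for large $n$.

Let $\mathcal N$ be a maximal $m^{-1/2}$-separated subset of $\Theta^+$. If $\eta\in\mathcal N$ is nearest to $\hat\theta$, then (iv) gives $p_{\hat\theta}(y)\le Cp_\eta(y)$. Therefore
$$\mathbf E_\theta[R^\gamma\mathbf 1_{\rm good}]=\int_{\rm good}p_{\hat\theta}(y)R^{\gamma-1}\le C\sum_{\eta\in\mathcal N}e^{-cm|\eta-\theta|^2}\le C. \tag{6}$$
Thus $W_\theta\mathbf 1_{\rm good}$ is uniformly integrable.

*The limit.* By (6), $\sqrt m(\hat\theta-\theta)$ is tight. Expanding the score equation and using (ii) and (iii) gives $|Gu|^2\Rightarrow\chi^2_{d_0}/k$, along any convergent sequence of true parameters in $\Theta$.

The point $\theta'=\hat\theta-(nI_{\hat\theta})^{-1/2}Gu$ has the same first $d_0$ coordinates as $\theta$. It lies in $\Theta^+$ with probability tending to one; when it does not, set $W_{\theta'}=\infty$. In Part 1 we simply have $\theta'=\theta$. By (2), the post-hoc loss at $\theta$ is at most $\tilde W_\theta=\min(W_\theta,W_{\theta'})$. Also
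$$\log(z_nW_{\theta'})\le\tfrac12(1+c_1\epsilon+1/\beta)|Gu|^2+o_P(1),$$
where $c_1$ depends only on the model. Uniform integrability and compactness of $\Theta$ now give
$$\limsup_n\ \sup_{\theta\in\Theta}\mathbf E_\theta[\tilde W_\theta\mathbf 1_{\rm good}]\le z(\rho)^{-1}\Big(1-\frac{1+c_1\epsilon+1/\beta}k\Big)^{-d_0/2}.$$
As $\epsilon\downarrow0$ and $\rho\to\infty$, the right-hand side tends to $\kappa_{d_0}(k)$.

**Other Samples.** It remains to define $K_y$ on the other samples so that, for fixed $\epsilon$, they contribute $o(1)$. We do this by resampling part of the data from a cell on which the likelihood function is almost constant.

*Cells.* Fix $\eta_0\in\Theta$. Assign to an $n$-sample $x$ the level $B=\lceil\sum_iM(x_i)\rceil$. The function $\eta\mapsto\log(p_\eta(x)/p_{\eta_0}(x))$ and its derivatives up to order $r$ are bounded by $CB$ on $\Theta^+$. Such functions can be covered by $\exp(CB^{d/r})$ balls of radius $1$ in the supremum norm [18, Theorem 2.7.1]. Partition the samples of each level into cells accordingly. Since $r>d$, for each $s>0$ there are at most $C_se^{sB}$ cells of level at most $B$.

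On a cell $E$, the ratio $p_\theta/p_{\eta_0}$ varies by at most a factor $e^2$. So, for all $\theta\in\Theta$,
$$P_{\eta_0}(\,\cdot\mid E)\le\frac{e^2}{P_\theta(E)}\,P_\theta. \tag{7}$$

*Blocks.* Split $y$ into $J$ blocks of nearly equal size. Here $J$ is fixed and so large that at least $n$ observations remain when any three blocks are removed. Call two blocks *discordant* if there is no $\theta\in\Theta$ such that $\Gamma_\theta$ is within $\delta$ of both of their $\hat\Gamma$'s. By (ii), a given pair is discordant with probability at most $Ce^{-cn}$.

If no pair is discordant, all blocks lie within $3\delta$ of a common $\Gamma_\theta$, and $y$ is good by (5). So if $y$ is not good, we can remove a discordant pair. Remove also the block $l$ with the largest sum $M_l=\sum M(y_i)$ among the others. Let $E$ be the cell of the first $n$ remaining observations. Its level is at most $JM_l+1$. Put $K_y=P_{\eta_0}(\cdot\mid E)$ and $W_\theta=e^2/P_\theta(E)$, as in (7). If $E$ is a null set, then $W_\theta=\infty$ and $K_y$ is arbitrary.

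*The expectation.* Sum over the at most $J^3$ choices of removed blocks. For a fixed choice, the pair, block $l$ and the remaining observations are independent. Each cell contributes at most $1$ to the expectation of $1/P_\theta(E)$. Hence, for $sJ\le a$,
$$\mathbf E_\theta[W_\theta\mathbf 1_{\rm not\ good}]\le C\,C_s\,e^{-cn}\max_l\mathbf E_\theta[e^{sJM_l}]\le C\,C_s\,e^{-cn}\big(\mathbf E_\theta[e^{aM}]\big)^{sJm/a}.$$
For small $s$ this tends to zero, uniformly in $\theta$. Together with SI A, this proves Theorem 2. □

## C Supporting Information for Section 2.3: Proof of Theorem 3

In this section $c,C>0$ denote absolute constants that may change from line to line, and $Pf$ stands for $\int f\,dP$. Put $D=d+1$ and $j=\lfloor\sqrt k\rfloor$, so that $j^2\le k\le4j^2$. We may assume $j\ge C_1D$ for a sufficiently large absolute constant $C_1$.

Let $\mathcal F$ be the linear span of $1,t_1,\dots,t_d$. It contains every log-likelihood ratio $g_{\eta\theta}=\log(p_\eta/p_\theta)$. The suprema defining the statistics below can be restricted to countable dense sets of coefficient vectors, so these statistics are measurable.

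### C.1 The Construction

Let $\psi(s)=\tanh(s/2)$. Then
$$\tfrac15\min(s^2,1)\le\psi(s)^2\le\min(s^2,1). \tag{8}$$
Define two nonnegative measures of evidence against $\theta$:
$$U_\theta(y)=\sup_\eta\sum_{i=1}^k\big(\psi+\tfrac14\psi^2\big)\big(g_{\eta\theta}(y_i)\big),\qquad V_\theta(y)=\sup_\eta\big(\text{$j$-th largest of the }g_{\eta\theta}(y_i)\big).$$
With $s_0=8\log k$, combine them into
$$A_\theta=\frac{3U_\theta}j+2\sqrt j\,s_0\,\mathbf 1\{U_\theta\ge j/10\}+2\sqrt j\,(V_\theta-s_0)_+.$$

For a sample $y$ of any size, let $N_y(f)$ be the sum of the $f(y_i)^2$ with the $2j$ largest terms deleted. Define a trimmed leverage, a weight and a normalizer:
$$\Lambda_y(x)=\sup\{f(x)^2:f\in\mathcal F,\ N_y(f)\le1\},\qquad w_y=(1-j\Lambda_y)_+,\qquad Z_\theta(y)=P_\theta w_y.$$

**Lemma 2.** *For all $x,y,\theta,\eta$, we have $w_y(x)\,p_\eta(x)\le e^{A_\theta(y)+A_\eta(y)}p_\theta(x)$.*

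**Proof.** Write $g=g_{\eta\theta}$ and $\Lambda=\Lambda_y(x)$. We may assume $j\Lambda<1$. Since $w_y(x)\le e^{-j\Lambda}$, it suffices to show that $|g(x)|\le j\Lambda+A_\theta+A_\eta$.

By homogeneity, $g(x)^2\le\Lambda N_y(g)$. Let $r=\sum_i\min(g(y_i)^2,1)$. Since $\psi$ is odd and $g_{\theta\eta}=-g$, (8) gives $r\le10(U_\theta+U_\eta)$.

If $r\le2j$, then at most $2j$ of the $|g(y_i)|$ exceed $1$, and so $N_y(g)\le r$. Hence
$$|g(x)|\le\sqrt{\Lambda r}\le j\Lambda+\frac r{4j}\le j\Lambda+\frac{3(U_\theta+U_\eta)}j.$$

If $r>2j$, then $\max(U_\theta,U_\eta)\ge j/10$. Fewer than $2j$ of the $|g(y_i)|$ exceed $V=\max(V_\theta,V_\eta)$, so $N_y(g)\le kV^2$. Hence
$$|g(x)|\le2\sqrt j\,V\le2\sqrt j\,\big(s_0+(V_\theta-s_0)_++(V_\eta-s_0)_+\big)\le A_\theta+A_\eta.\qquad\square$$

Choose $\hat\theta$ to maximize $e^{-A_\theta(y)}Z_\theta(y)$ up to a factor $1+1/j$. Let $K_y$ have density $w_y\,p_{\hat\theta}/Z_{\hat\theta}$. By Lemma 2, for all $\theta$,
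$$K_y\le W_\theta P_\theta,\qquad W_\theta:=(1+1/j)\,e^{2A_\theta}/Z_\theta. \tag{9}$$
If $e^{-A_\theta}Z_\theta=0$ for all $\theta$, then all $W_\theta$ are infinite and $K_y$ is arbitrary. So $W$ is universal. It remains to bound $Z_\theta$, $U_\theta$ and $V_\theta$ under $P_\theta$.

### C.2 The Normalizer

**Lemma 3 (Leaving out).** *Let $w_y(x)\in[0,1]$ be measurable, symmetric in the sample $y$, and nondecreasing when points are added to $y$. Suppose that for every $y$ of size $N$, the average of $\prod_{i\in J}w_{y\setminus J}(y_i)$ over all index sets $J$ of size $s$ is at least $\gamma>0$. Then for every distribution $P$ and $Y\sim P^N$,*
$$\mathbf E\big[(Pw_Y)^{-s}\big]\le1/\gamma.$$

**Proof.** Let $\epsilon>0$. By the hypothesis and monotonicity,
$$\gamma\,\mathbf E\big[(Pw_Y+\epsilon)^{-s}\big]\le\operatorname*{avg}_J\ \mathbf E\left[\frac{\prod_{i\in J}w_{Y\setminus J}(Y_i)}{(Pw_{Y\setminus J}+\epsilon)^s}\right].$$
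Conditioning on $Y\setminus J$ shows that each expectation on the right is at most $1$. Let $\epsilon\downarrow0$. □

The *leverage* of $a_i$ in a list $a_1,\dots,a_N\in\mathbb R^D$ is the least $l_i\ge0$ such that $(v\cdot a_i)^2\le l_i\sum_{i'}(v\cdot a_{i'})^2$ for all $v$. Leverages sum to at most $D$.

We use the following result [6, Theorem 2]. For each $\alpha>0$ there are weights $\omega_i\in[0,1]$, at most $D/\alpha$ of them different from $1$, such that all leverages in the list $(\omega_ia_i)$ are at most $\alpha$.

**Lemma 4.** $\mathbf E_\theta[Z_\theta^{-2}]\le(1-20D/j)^{-1}$.

**Proof.** Reweight the vectors $a_i=(1,t(y_i))$ with $\alpha=1/(4j+4)$, and let $l_i$ be the resulting leverages. For $f\in\mathcal F$, any $2j+2$ terms carry at most half of $\sum_i\omega_i^2f(y_i)^2$. This sum is therefore at most $2N_{y\setminus J}(f)$ whenever $|J|=2$. So $\Lambda_{y\setminus J}(y_i)\le2l_i$ if $\omega_i=1$, and
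$$\prod_{i\in J}w_{y\setminus J}(y_i)\ge1-\sum_{i\in J}\big(\mathbf 1\{\omega_i\ne1\}+2jl_i\big).$$
The average of the right-hand side over $J$ is at least $1-2(6j+4)D/k\ge1-20D/j$. Adding points to $y$ can only increase $N_y$, and hence $w_y$. Apply Lemma 3 with $s=2$. □

### C.3 An Entropy Bound without Logarithmic Loss

The class $\psi\circ\mathcal F$ is bounded by $1$ and is VC-subgraph of index at most $D+2$. Its $L^2(Q)$ covering number at radius $\epsilon\le1$ is therefore at most $(C/\epsilon)^{CD}$, for every probability measure $Q$ [18, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. We call this the VC bound. Used directly, it would cost a logarithmic factor in Theorem 3, so we prove a local version.

**Lemma 5.** *For every finitely supported probability measure $Q$, every $\delta>0$ and every $0<\epsilon\le1$, the set*
$$\{\psi\circ f:\ f\in\mathcal F,\ Q\min(f^2,1)\le\delta^2\}$$
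*can be covered by $(C/\epsilon)^{CD}$ balls of radius $\epsilon\delta$ in $L^2(Q)$.*

**Proof.** For $\delta>1/2$ the VC bound suffices, so let $\delta\le1/2$. Take $f_1,\dots,f_M\in\mathcal F$ that satisfy the constraint and whose images $\psi\circ f_i$ are pairwise more than $\epsilon\delta$ apart. It suffices to bound $M$.

*Step 1: a random norm.* Let $n=\lceil D/\delta^2\rceil$, so that $D\le n\delta^2\le2D$. For a list $R$ of points put
$$\|f\|_R^2=\sum_{x\in R}f(x)^2,\qquad\tau_R(x)=\sup\{f(x)^2:f\in\mathcal F,\ f(x)^2+\|f\|_R^2\le1\}.$$
Thus $\tau_R(x)\in[0,1]$ is the leverage of $x$ in the list $R$ extended by $x$. It decreases as $R$ grows.

Fix a list $R=(x_1,\dots,x_{2n})$. Choose a uniformly random half $J$ and then a uniformly random $i\in J$. Given the $n+1$ indices consisting of $i$ and the complement of $J$, the index $i$ is uniform among them. So $\tau_{R\setminus J}(x_i)$ has mean at most $D/(n+1)$, and $\sum_{i\in J}\tau_{R\setminus J}(x_i)$ has mean at most $D$.

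By Jensen's inequality, Lemma 3 applies to $e^{-\tau_R}$ with $s=n$ and $\gamma=e^{-D}$. Now let $R\sim Q^{2n}$. Since $e^{-\tau}\le1-\tau/2$ on $[0,1]$, we obtain $\mathbf E[e^{nQ\tau_R/2}]\le e^D$. Hence
$$\Pr(Q\tau_R>22\delta^2)\le e^{-10D}.$$

For each $f_i$ we have $Qe^{-f_i^2}\ge1-\delta^2\ge e^{-2\delta^2}$, and so $\mathbf E[e^{-\|f_i\|_R^2}]\ge e^{-8D}$. It follows that
$$\Pr\big(\|f_i\|_R^2\le10D,\ Q\tau_R\le22\delta^2\big)\ge e^{-8D}-2e^{-10D}\ge e^{-9D}.$$
We can therefore fix a list $R$ with $Q\tau_R\le22\delta^2$ such that at least $e^{-9D}M$ of the $f_i$ lie in
$$\mathcal E=\{f\in\mathcal F:\|f\|_R^2\le10D\}.$$

*Step 2: points of high leverage.* The set $H=\{\tau_R>1/2\}$ has $Q(H)\le44\delta^2$. If $Q(H)>0$, apply the VC bound to $Q(\cdot\mid H)$. In either case, $(C/\epsilon)^{CD}$ balls of radius $\rho=\epsilon\delta/4$ cover $\psi\circ\mathcal F$ in $L^2(Q|_H)$.

*Step 3: the other points.* Off $H$ we have $f(x)^2\le2\tau_R(x)\|f\|_R^2$. In particular, functions that vanish on $R$ vanish off $H$. Modulo these functions, an $\|\cdot\|_R$-orthonormal basis $(e_l)$ satisfies $\sum_le_l(x)^2\le2\tau_R(x)$ off $H$. The image of $\mathcal E$ in $L^2(Q|_{H^c})$ is thus an ellipsoid with at most $D$ semi-axes $\sigma_l$, and
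$$\sum_l\sigma_l^2\le440D\delta^2.$$
Its $\rho/2$-neighbourhood lies in the ellipsoid with semi-axes $2\sigma_l+\rho$. Comparing volumes, it can be covered by
$$\prod_l(2+4\sigma_l/\rho)\le(C/\epsilon)^D$$
balls of radius $\rho$, where the last step uses the inequality of arithmetic and geometric means. Since $\psi$ is a contraction, the same bound holds for $\psi\circ\mathcal E$.

Two functions that share a ball in both covers are at distance at most $2\sqrt2\rho<\epsilon\delta$. Hence $e^{-9D}M\le(C/\epsilon)^{CD}$. □

### C.4 The Two Measures of Evidence

**Lemma 6.** $\mathbf E_\theta[e^{cU_\theta}]\le e^{CD}$.

**Proof.** Write $P=P_\theta$ and $g=g_{\eta\theta}$. Then $\psi(g)=(p_\eta-p_\theta)/(p_\eta+p_\theta)$, and so
$$P\psi(g)=-\frac12\int\frac{(p_\eta-p_\theta)^2}{p_\eta+p_\theta}\le-\frac12P\psi^2(g).$$
Put $h=\psi+\frac38\psi^2$. Then $Ph(g)\le-\frac18P\psi^2(g)$, which gives
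$$U_\theta\le\sup_g\sum_i\Big(h(g(Y_i))-Ph(g)-\tfrac18\psi^2(g(Y_i))-\tfrac18P\psi^2(g)\Big).$$
Replace the $P$-terms by an independent copy of the sample, using Jensen's inequality. Swap each $Y_i$ with its copy according to independent random signs $\xi_i$, and apply the Cauchy–Schwarz inequality. This yields $\mathbf E[e^{cU_\theta}]\le\mathbf E[e^{2c\,\Xi}]$, where
$$\Xi=\sup_{f\in\mathcal F}\sum_i\Big(\xi_ih(f(Y_i))-\tfrac18\psi^2(f(Y_i))\Big).$$

Condition on $Y$. Let $\Xi_r$ be the supremum of $\sum_i\xi_ih(f(Y_i))$ over those $f\in\mathcal F$ with $\sum_i\min(f(Y_i)^2,1)\le r$.

Dudley's inequality [19, Theorem 8.1.6] states that, with probability at least $1-2e^{-u}$, the oscillation of a Rademacher process is at most a constant times the sum of the entropy integral and $\sqrt u$ times the diameter. Here $h$ is a $\frac74$-Lipschitz function of $\psi$, and $f=0$ is allowed. So Lemma 5, applied to the empirical distribution with $\delta^2=r/k$, gives
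$$\Pr\big(\Xi_r>C\sqrt r\,(\sqrt D+\sqrt u)\big)\le2e^{-u}.$$

If $\Xi>s>0$, then by (8) we have $\Xi_{2^ls}>2^ls/80$ for some integer $l\ge0$. For $s\ge CD$ this has probability at most $\sum_l2e^{-c2^ls}\le Ce^{-cs}$. Integrating this tail bound proves the lemma. □

**Lemma 7.** *For $s\ge s_0$, we have $P_\theta(V_\theta>s)\le e^{-js/4}$.*

**Proof.** Each set $\{g_{\eta\theta}>s\}$ has $P_\theta$-probability at most $e^{-s}$, by Markov's inequality. These sets are positivity sets of members of $\mathcal F$, so they form a class of VC dimension at most $D$.

Fix $j$ of the sample points, and draw $N=\lfloor e^s/2\rfloor$ further points from $P_\theta$. If some set in the class contains the $j$ points, then with conditional probability at least $1/2$ it contains none of the new points.

By Sauer's lemma, the class cuts out at most $(N+j+1)^D$ subsets of these $N+j$ points. By exchangeability, it cuts out precisely the given $j$ points with probability at most $(N+j+1)^D/\binom{N+j}j$.

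Take a union bound over the choice of the $j$ points. Since $N\ge e^s/4\ge j+1$, we obtain
$$P_\theta(V_\theta>s)\le2(k/N)^j(N+j+1)^D\le2(4k)^je^{-s(j-D)}.$$
Finally, $D\le j/2$ and $2(4k)^j\le k^{2j}\le e^{js/4}$. □

### C.5 Completing the Proof

Apply Hölder's inequality to the three terms of $A_\theta$. This bounds $(\mathbf E_\theta[e^{4A_\theta}])^3$ by the product of the three expectations below. For $j\ge C_1D$, Lemmas 6 and 7 and the bound $s_0\le8\log(4j^2)$ give
$$\mathbf E_\theta\big[e^{36U_\theta/j}\big]\le\big(\mathbf E_\theta[e^{cU_\theta}]\big)^{36/(cj)}\le e^{CD/j},$$
$$\mathbf E_\theta\big[e^{24\sqrt j\,s_0\mathbf 1\{U_\theta\ge j/10\}}\big]\le1+e^{24\sqrt j\,s_0+CD-cj/10}\le1+1/j,$$
$$\mathbf E_\theta\big[e^{24\sqrt j\,(V_\theta-s_0)_+}\big]\le1+\int_0^\infty24\sqrt j\;e^{24\sqrt j\,u-j(s_0+u)/4}\,du\le1+1/j.$$
By (9), the Cauchy–Schwarz inequality and Lemma 4, for every $\theta$,
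$$\mathbf E_\theta[W_\theta]\le(1+1/j)\big(\mathbf E_\theta[e^{4A_\theta}]\big)^{1/2}\big(\mathbf E_\theta[Z_\theta^{-2}]\big)^{1/2}\le1+\frac{CD}j.$$
Since $D\le2d$ and $j\ge\sqrt k/2$, Proposition 1 yields Theorem 3. □
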